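\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\e}{\mathbf e}

\begin{document}
\title{Multiple Testing In Sparse Stochastic Block Models\\ With A Nearly Linear Number Of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential multiple test (SMT) of Jha, Li and Barnett estimates the number $K$ of communities in a network on $n$ nodes from the second eigenvalues of the fitted blocks. Its null theory is stated for balanced blocks of size $N$, with $K=O(\log n)$ when the within-block degree $d$ is at least $N^{1/3}$, and with $K=O(n^{1/4-\tau})$ in dense graphs. Each block is tested at level $\alpha/K$, so a growing $K$ calls for a tail approximation with small \emph{relative} error. We prove such an approximation for sparse Erd\H{o}s--R\'enyi graphs with estimated edge probability. It gives the null law of a corrected SMT statistic, without balancedness, whenever every block satisfies
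\[
d\gg N^{2/9}L^{1/9}+L\log(N/d),\qquad L=\log(eK).
\]
At $d=N^{1/3}$ this allows $K$ up to $n/(\log n)^{3+\epsilon}$, and in dense graphs it allows $K=o(n/\log n)$. For sparse blocks the second term is necessary up to its logarithmic factor. We also show that the original statistic does need correcting, and we prove power and consistency for the corrected procedure.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Networks built from single-cell RNA sequencing data are often sparse and may contain many groups of cells. With these data in mind, Jha et al.\ (2025) \cite{jha} proposed to fit $k=1,2,\dots$ groups and to stop when every group passes a test of homogeneity. The tests are combined by the Bonferroni rule. As the number of groups grows, the critical value moves into the far tail of the null distribution, where convergence in distribution gives no control. We ask how many sparse communities such a test can handle.

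\subsection{Stochastic Block Models}
In the stochastic block model (SBM) of Holland et al.\ (1983) \cite{holland}, the communities induce independent Erd\H{o}s--R\'enyi graphs. The null problem therefore concerns the second eigenvalue of such a graph, with size $N$ and degree $d$. Lee and Schnelli (2018) \cite{ls} proved a Tracy--Widom limit for $d\ge N^{1/3+\epsilon}$. After random shifts are subtracted, edge universality holds for $d\ge N^{2/9+\epsilon}$ by Huang et al.\ (2020) \cite{hly}, and for $d\ge N^\epsilon$ by Huang and Yau (2022) \cite{hy}. Bucht et al.\ (2025) \cite{bsx} bounded the absolute error of the approximation. For Wigner matrices, Erd\H{o}s and Xu (2023) \cite{ex} obtained precise upper-tail estimates at polynomially small probabilities.

\subsection{Estimating the Number of Communities in SBM}
One group of methods penalizes a likelihood; see Wang and Bickel (2017) \cite{wb} and Cerqueira and Baptist\~ao (2026) \cite{cb}. Another group tests candidate values in turn. Bickel and Sarkar (2016) \cite{bs} and Lei (2016) \cite{lei} used extreme eigenvalues of a residual matrix, the latter with $K=O(n^{1/6-\tau})$. Hu et al.\ (2026) \cite{hcz} revisited the plug-in error of that statistic. Hu et al.\ (2021) \cite{hu} used a maximum entrywise deviation, Jin et al.\ (2023) \cite{jin} used cycle counts, and Wu et al.\ (2026) \cite{wu} gave a sequential spectral test. SMT differs from these tests in using only the diagonal blocks. The maximum of exactly Tracy--Widom variables was studied by Ch\'etelat et al.\ (2015) \cite{cnw}.

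This paper contributes: i) a relative-error tail approximation for the plug-in second eigenvalue of a sparse graph, down to probabilities $\exp\{-o(d/\log(N/d))\}$ when $d\ge N^{1/4}$; ii) the null law of the maximum over blocks for nearly linear $K$; iii) converses showing that the corrections are needed and that the range of $K$ is nearly optimal; iv) power and consistency. We know of no earlier result of type i) for sparse graphs.

\emph{Organization of the Paper.} Section \ref{prelim} defines the model and the procedure. Section \ref{main} states the results and compares them with earlier work. Section \ref{disc} discusses limitations. All proofs are in the Supplement.

\section{Preliminaries}\label{prelim}
\subsection{Stochastic Block Model}
The $n$ nodes are divided into $K$ blocks of sizes $N_1,\dots,N_K$. Distinct nodes in blocks $i$ and $j$ are joined independently with probability $p_{ij}$, and $A$ is the adjacency matrix. All parameters may depend on $n$. Put $d_i=N_ip_{ii}(1-p_{ii})$. Eigenvalues are listed in decreasing order, and $a\ll b$ means $a=o(b)$.

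Let $F_1$ be the distribution function of the Tracy--Widom law $TW_1$, let $\bar F=1-F_1$, and define $q_\alpha$ by $\bar F(q_\alpha)=\alpha$. We use the classical tail (see \cite{cnw})
\begin{equation}\label{twtail}
\bar F(x)\sim(4\sqrt\pi)^{-1}x^{-3/4}e^{-2x^{3/2}/3},\qquad x\to\infty .
\end{equation}

\subsection{Main Idea}
We compare the centered and scaled adjacency matrix $H$ of a block with a Gaussian matrix, on events too rare for the usual local laws. We replace $\lambda_1(H)$ by the point $u>\lambda_1(H)$ at which $\Tr(u-H)^{-1}=3N/2$. Removing a row moves $u$ by $O(1/N)$, even on the rare event. Hence that event barely changes the law of any one row, and a few rows can be made Gaussian at a computable cost. Rotation invariance in those rows reduces the effect of sparsity to a count of pairings.

The point $u$ is the barrier of Batson et al.\ (2012) \cite{bss}, used for random matrices by Srivastava and Vershynin (2013) \cite{sv}. We also borrow the Gronwall argument for small probabilities from \cite{ex}, the interpolation from Knowles and Yin (2017) \cite{ky}, the iteration on unmatched indices from Schnelli and Xu (2022) \cite{sx}, and the random shift $N^{-1}\Tr H^2-1$ from \cite{hly}.

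\subsection{Second Eigenvalues of Erd\H{o}s--R\'enyi Graphs}
For a graph on $N$ nodes with adjacency matrix $B$ and edge density $\hat p$, put $\hat d=N\hat p(1-\hat p)$. When $\hat p\le1/2$, the statistic of \cite{jha} is
\[
T=N^{2/3}\Big(\frac{\lambda_2(B)}{\sqrt{\hat d}}-2-\frac1{N\hat p}\Big).
\]
At all densities we use instead
\begin{equation}\label{stat}
U=N^{2/3}\Big(\frac{\lambda_2(B)+\hat p}{\sqrt{\hat d}}-2-\frac1{\hat d}-\frac3{4\hat d^2}\Big),\qquad S=J_N(U),
\end{equation}
where $J_N(x)=x$ for $x\le0$ and
\[
J_N(x)=\Big(\frac{3N}4\int_2^{2+xN^{-2/3}}\sqrt{y^2-4}\,dy\Big)^{2/3}\quad\text{for }x>0.
\]
Set $U=S=-\infty$ if $N=1$ or $\hat d=0$. The map $J_N$ is increasing and $J_N(x)\ge x$. For $0\le x\ll N^{2/3}$ we have $J_N(x)=x+(1+o(1))x^2/(20N^{2/3})$.

\subsection{Sequential Multiple Tests}
\textbf{Algorithm 1} (SMT with the corrected statistic). Start from $k=1$.
\begin{enumerate}
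\item Cluster the nodes into $k$ groups.
\item Compute $S$ for the graph induced by each group. Let $S_{n,k}$ be the largest value.
\item If $S_{n,k}\le q_{\alpha/k}$, return $\hat K=k$. Otherwise increase $k$ by one and repeat.
\end{enumerate}

\section{Main Results}\label{main}
\subsection{Asymptotic Null}
\begin{theorem}[Relative tail approximation]\label{tail}
Let $S$ be computed from an Erd\H{o}s--R\'enyi graph $G(N,p)$, and let $d=Np(1-p)$. Suppose $L=L_N\ge1$ and
\begin{equation}\label{cond}
N^{2/9}L^{1/9}+L\log(N/d)=o(d).
\end{equation}
Then, for every fixed $C$,
\[
\sup_{x\le CL^{2/3}}\Big|\frac{\P(S>x)}{\bar F(x)}-1\Big|\to0 .
\]
\end{theorem}

For the SBM we make two assumptions. The first is also made in \cite{jha}.
\begin{itemize}
\item[A1] (Recovery) With probability tending to one, the clustering at $k=K$ is the true partition.
\item[A2] (Degrees) Condition \eqref{cond} holds for $(N_i,d_i)$, uniformly in $i\le K$, with $L=\log(eK)$.
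\end{itemize}

\begin{theorem}[Asymptotic null distribution]\label{null}
Under A1 and A2,
\[
\sup_{x\in\mathbb R}\big|\P(S_{n,K}\le x)-F_1(x)^K\big|\to0 .
\]
In particular, the type I error at $k=K$ is $1-(1-\alpha/K)^K+o(1)$.
\end{theorem}

Consider equal blocks of size $N=n/K$. If $d\ge N^{1/4}$, then A2 says only that $\log(eK)\ll d/\log(N/d)$. For $d=N^{1/3}$ it holds for all $K\le n/(\log n)^{3+\epsilon}$. For fixed $p$ it holds for all $K=o(n/\log n)$. The next result shows that $\log K$ cannot exceed a constant multiple of $d$.

\begin{proposition}[Too many blocks]\label{converse}
Let all blocks have size $N$ and edge probability $p\to0$, with $d\ge N^{2/9}$. Assume A1 and $50d\le\log K=o(N)$. Then $\P(S_{n,K}>q_{\alpha/K})\to1$ for fixed $\alpha\in(0,1)$.
\end{proposition}

Each of the three corrections in \eqref{stat} is needed somewhere in the range A2.

\begin{corollary}\label{orig}
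Let all blocks have size $N$ and edge probability $p$, with $\limsup p<1/2$. Assume A1 and A2, fix $\alpha\in(0,1)$, and put $\beta=N^{2/3}\{3/(4d^2)-p/\sqrt d\}$.
\begin{enumerate}
\item[(i)] In each block, $T-\beta$ converges in law to $TW_1$. Thus $T$ itself has this limit if and only if $N^{1/3}\ll d\ll N^{2/3}$.
\item[(ii)] If $d\sim cN^{1/3}$ and $K\to\infty$, the test based on $T$ rejects the true $K$ with probability tending to one.
\item[(iii)] If $K\to\infty$, the test based on $U$ has limiting type I error $1-e^{-\alpha}$ if and only if $\log K=o(N^{2/5})$.
\end{enumerate}
\end{corollary}

By (i), the limits stated in Theorem 3.1 and Corollary 3.2 of \cite{jha} require recentering when $d\asymp N^{1/3}$ and when $d\gtrsim N^{2/3}$.

\subsection{Asymptotic Power}
Let $N_{\min}$ be the smallest block size and $d_{\max}$ the largest expected degree in the whole network.
\begin{itemize}
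\item[A3] (No splitting) With probability tending to one, for every $k<K$ each fitted group is a union of true blocks.
\item[A4] (Separation) $N_{\min}\min_{i\ne j}(p_{ii}-p_{ij})\gg\sqrt{d_{\max}+\log n}$.
\end{itemize}
A3 is the non-splitting property of \cite{jin}. It follows from A1 for any hierarchical clustering.

\begin{theorem}\label{power}
Under A2--A4, $\P(S_{n,k}\ge N_{\min}^{2/3}\text{ for all }k<K)\to1$.
\end{theorem}

\begin{corollary}[Consistency of $\hat K$]\label{cons}
Assume A1--A4 and $\log(1/\alpha_n)=o(N_{\min})$. At level $\alpha_n$, $\P(\hat K=K)=(1-\alpha_n/K)^K+o(1)$. In particular, $\hat K$ is consistent if $\alpha_n\to0$.
\end{corollary}

The assumptions can hold together with sparse blocks and nearly linear $K$. Take equal blocks with $N\asymp(\log n)^4$, $p_{ii}=p=N^{-1/3}$, and $p_{ij}\le p/K$ for $i\ne j$. The expected number of common neighbors is at least $(N-2)p^2\gg\log n$ within a block, and at most $3Np^2/K$ across blocks. By Chernoff's bound, single linkage on these counts satisfies A1 and A3. A2 and A4 are immediate.

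\subsection{Comparisons}
\subsubsection{Methodological Comparison}
Algorithm 1 has the same computational cost as the original SMT. The term $\hat p$ accounts for the zero diagonal, the term $3/(4\hat d^2)$ for the position of the spectral edge, and $J_N$ for the shape of the far tail. Normalizing by $\hat d$ removes the random shift of \cite{hly}.

Our coefficient $3/4$ differs from the value $-5/4$ in equation (1.13) of the arXiv version of \cite{hly}. It is derived in Section \ref{sec:comp}, and here is an independent check that the proof does not use. The limiting eighth spectral moment is $14+28/d+14/d^2+1/d^3$ \cite{bg}, whereas equation (2.16) of \cite{hly} gives $12/d^2$ as the third term. Adding $2m^8/d^2$ to that equation restores the moment and moves the edge by $2/d^2$, which is the discrepancy.

\subsubsection{Theoretical Comparisons}
Theorem \ref{null} extends the null theory of \cite{jha} from one block to the maximum over all blocks. It also removes balancedness, lowers the degree exponent from $1/3$ to $2/9$, and enlarges the range of $K$.

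For a centered matrix with known $p$ and $d\ge N^{1/3+\epsilon}$, the absolute error in \cite{bsx} is $N^{o(1)}(N^{-1/3}+N^{2/3}d^{-2})$. Summed over equal blocks, this bound is useful at best for $K\ll n^{1/4}$. The estimates of \cite{ex} concern $x=O((\log N)^{2/3})$ and require uniformly bounded standardized moments, which excludes sparse graphs. At fixed $x$, the result of \cite{hy} covers sparser graphs than ours.

The test of \cite{hu} also permits nearly linear $K$ in dense networks. It rests on normal approximation of the number of edges from each node to each block. Apart from A1, Theorem \ref{null} places no condition on edges between blocks.

\section{Discussion}\label{disc}
Once its statistic is corrected, SMT stays calibrated for a number of communities that is almost exponential in the within-block degree. Three limitations remain. Exact recovery is assumed, as in \cite{jha}. A factor $\log(N/d)$ separates A2 from Proposition \ref{converse}. Finally, the exponent $2/9$ comes from stopping the edge expansion at order $d^{-2}$, and we do not claim that it is optimal.

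\appendix
\renewcommand{\thesection}{S}
\section{Supplement: Proofs}
\subsection{Notation}\label{sec:not}
Let $H_0$ be a GOE matrix, with entry variances $(1+\delta_{ab})/N$, and put $\pi(x)=\P(N^{2/3}(\lambda_1(H_0)-2)>x)$. For Theorem \ref{tail} it suffices to show that
\begin{equation}\label{goal}
\P(U>x)\sim\pi(x)\sim\bar F(J_N(x))
\end{equation}
along every sequence $x\in[-C,CL^{2/3}]$. Indeed $J_N^{-1}(x)\le x$, and $x<-C$ is handled by monotonicity on letting $C\to\infty$.

Fix such a sequence and replace $L$ by $\max(x,1)^{3/2}$, which preserves \eqref{cond}. Choose an integer $r$ with $L+\log N\ll r\ll d/\log(N/d)$. Then also $r\log(N/r)\ll d$. Put
\[
\theta=N^{2/3}L^{1/3},\quad\kappa=xN^{-2/3},\quad\gamma=1+\frac\kappa2,\quad
\varepsilon=\frac\theta N+\frac1d,\quad\delta=\varepsilon^2+\sqrt{\frac r{Nd}} .
\]
By \eqref{cond}, $L/d\to0$ and $\theta/d^3\to0$. Since $\theta^3=N^2L$ and $\theta/(\sqrt Nd)=(L/d)^{1/4}(\theta/d^3)^{1/4}$, we get
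\begin{equation}\label{scales}
|\kappa|\lesssim L/\theta\le\varepsilon^2,\qquad N^{-1}\le\delta\lesssim\varepsilon\to0,\qquad\theta\delta/d\to0 .
\end{equation}

\emph{Ensembles.} Let $\xi=(\mathrm{Bernoulli}(p)-p)/\sqrt d$. Let $H_1$ have zero diagonal and off-diagonal entries $(B_{ab}-p)/\sqrt d$. For $t\in[0,1]$, each entry of $H_t$ on or above the diagonal is taken independently from $H_1$ with probability $t$, and from $H_0$ otherwise.

Call $H=(h_{ab})$ \emph{admissible} if it is obtained from $H_t$ by the following changes within a bounded number of rows and the matching columns, keeping independence. Any entries may be negated or given their GOE law. Boundedly many may be replaced by $0$ or, off the diagonal, by $\sigma\xi$ with $|\sigma|\le1$. All estimates are uniform in $t$ and in these choices.

\emph{The weight.} For a symmetric matrix $M$ of order at most $N$, define $u(M)>\lambda_1(M)$ by $\Tr(u(M)-M)^{-1}=3N/2$. Put
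\[
X(M)=\frac{\Tr M^2}N-1,\qquad\ell_t=2+\frac td+\frac{t-t^2/4}{d^2},\qquad w(M)=u(M)-\gamma X(M)-\ell_t-\kappa .
\]
We omit the argument when $M=H$, and write $G=(u-H)^{-1}$ and $\Lambda=N(u-\lambda_1(H))=N/\|G\|$. Both $\Lambda$ and $\|G\|$ are at most $3N/2$.

Let $\psi$ be the convolution of $y\mapsto-3\min\{\max(-y,0),L\}$ with a fixed smooth probability density on $[-1,1]$. Set $\Psi(w)=e^{\psi(\theta w)}$. Then $\Psi$ is nondecreasing, $e^{-3L}\le\Psi\le1$, and $\Psi(w')\le e^{3\theta|w'-w|}\Psi(w)$. Let $Z=Z_t=\E\Psi(w(H_t))$.

A \emph{test function} is a smooth $f$ with $|f^{(k)}|\le C_k\theta^k\Psi$ for all $k\ge0$, and with $f'$ supported in $|w|\le CL/\theta$. The function $\Psi$ is a test function, and so is $f'/\theta$ whenever $f$ is.

An event is \emph{negligible} if its probability is $O(e^{-cr})$. Such a probability is $o(N^{-C}e^{-CL})$ for every $C$. By Cauchy--Schwarz, negligible events can therefore be discarded from the expectations below, whose integrands are polynomially bounded in $N$ and $\|H\|$.

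\subsection{Unweighted estimates}
For $Q\succeq0$, let $\Gamma_k(Q)$ be the largest norm of a principal submatrix of order at most $k$. Note that $\Gamma_k\le\lceil k/s\rceil\Gamma_s$. For $z,z'>\lambda_1(M)$ we have
\begin{equation}\label{res}
(z-M)^{-1}\preceq\big(1+(z'-z)_+\|(z-M)^{-1}\|\big)(z'-M)^{-1}.
\end{equation}
Every entry $h$ of an admissible matrix satisfies
\begin{equation}\label{mgf}
\E e^{\lambda h}\le1+(d/N)(e^{\lambda^2/d}-1),\qquad\lambda\in\mathbb R .
\end{equation}
For $\sigma\xi$ this follows from $\E|\xi|^k\le N^{-1}d^{1-k/2}$, $k\ge2$, and $e^y-y\le e^{y^2}$. For Gaussian entries it follows from convexity of the exponential. The function $y\mapsto\log(1+(d/N)(e^y-1))$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Hence \eqref{mgf} also holds for $\sum v_jh_j$ when the $h_j$ are independent and $\|v\|=1$.

\begin{lemma}\label{quad}
Let $h$ have independent centered coordinates with variances at most $1/N$, each satisfying \eqref{mgf}. Let $Q\succeq0$ with $\Tr Q\le2N$, and let $k\ge2$ be an integer. There is an absolute $c_0>0$ such that, if $\Delta:=k\|Q\|/N+k\Gamma_k(Q)/d\le c_0$, then
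\[
\P(|h^TQh-\E h^TQh|>0.02)\le e^{-k}.
\]
\end{lemma}
\begin{proof}
By \eqref{mgf}, $\log\E e^{\lambda h_j}$ is at most $\lambda^2/d$ for all $\lambda$, and at most $2\lambda^2/N$ for $|\lambda|\le\sqrt d$. Given a vector $v$, let $I$ index its $k$ largest coordinates in absolute value. The other coordinates are at most $\|v_I\|/\sqrt k$. The sub-Gaussian bound on $I$ and Bernstein's bound off $I$ give
\[
\|v^Th\|_{L^k}\lesssim\sqrt{k/N}\,\|v\|+\sqrt{k/d}\,\|v_I\| .
\]
Take $v=Qh'$, where $h'$ is an independent copy of $h$. Then $\|v\|^2\le\|Q\|\,h'^TQh'$ and $\|v_I\|^2\le\Gamma_k(Q)\,h'^TQh'$. With $m=\|h^TQh-\E h^TQh\|_{L^k}$, decoupling \cite[Section 6.1]{ver} gives
\[
\Big\|\sum_{i\ne j}Q_{ij}h_ih_j\Big\|_{L^k}\le4\|h^TQh'\|_{L^k}\lesssim\sqrt{\Delta(2+m)} .
\]
Integrating \eqref{mgf} over $\lambda\sim N(0,d/4)$ gives $\E e^{dh_j^2/8}\le1+d/N$, so
\begin{equation}\label{mom}
\E h_j^{2l}\le(d/N)\,l!\,(8/d)^l,\qquad l\ge1.
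\end{equation}
Since $\sum Q_{jj}^2\le2N\Gamma_k(Q)$, Bernstein's inequality bounds the centered diagonal part by $C(\sqrt\Delta+\Delta)$ in $L^k$. Thus $m\lesssim\sqrt\Delta$ for $\Delta\le1$. Markov's inequality finishes the proof.
\end{proof}

Put $s=\lceil r/\log(N/r)\rceil$ and $\eta=8r/(c_0N)$. Call $M$ \emph{regular} if
\[
|u(M)-2|\le0.01\quad\text{and}\quad\Gamma_s\big((u(M)+2\eta-M)^{-1}\big)\le3 .
\]

\begin{lemma}\label{apriori}
Let $H$ be admissible. Outside a negligible event, $H$ and all its principal minors of order $N-1$ are regular, all $|h_{ii}|\le0.01$, all rows have norm at most $2$, and $|X|\lesssim\sqrt{r/(Nd)}$.
\end{lemma}
\begin{proof}
The last three claims follow from \eqref{mgf}, from Lemma \ref{quad} with $Q$ the identity and $k=r$, and from Bernstein's inequality with \eqref{mom} and $\E X=O(1/N)$. Let $M$ be $H$ or one of the minors.

Condition on which entries are Gaussian. The semicircle law holds for $M$. Moreover $\|M\|\le2+o_P(1)$. This bound holds for symmetric matrices with independent centered entries bounded by $N^{-c}$, variances $O(1/N)$, and row variance sums at most $1+o(1)$ \cite{bbk}, and the Gaussian entries can be truncated. For fixed $z>2$ the limit of $N^{-1}\Tr(z-M)^{-1}$ is below $1$. Hence $u(M)\to2$ in probability, uniformly in the conditioning.

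The function $u$ is $1$-Lipschitz in operator norm. It is convex, because its epigraph $\{(M,z):z\succ M,\ \Tr(z-M)^{-1}\le3N/2\}$ is convex. By Talagrand's inequality \cite{tal}, a convex $1$-Lipschitz function of independent variables bounded by $d^{-1/2}$ deviates from its median by $y$ with probability at most $4e^{-cdy^2}$. Our Gaussian entries are covered as limits of normalized sums of signs. So $|u(M)-2|>0.01$ is negligible.

Next fix $z\in\eta\mathbb Z\cap[1,4]$ and an index set $I$ of size $s$. Let $Q=(z-M_{I^cI^c})^{-1}$ and $V=M_{I^cI}$. Call $(z,I)$ eligible if
\[
Q\succ0,\qquad\|Q\|\le1/\eta,\qquad\Tr Q\le3N/2,\qquad\Gamma_s(Q)\le6 .
\]
Eligibility is independent of $V$. For an eligible pair and a unit vector $v$, apply Lemma \ref{quad} to $Vv$ with $k=4r$. Here $\Delta\le c_0/2+O(r\log(N/r)/d)$, so $v^TV^TQVv\le1.52$ except with probability $e^{-4r}$.

Let $v$ range over a $0.01$-net of size at most $201^s$. There are at most $N(201eN/s)^s\le e^{2r}$ triples $(z,I,v)$. Thus, outside a negligible event, $\|V^TQV\|\le1.52/0.99^2<1.6$ for all eligible pairs. The same union bound and $\E e^{\lambda v^TM_{II}v}\le e^{2\lambda^2/d}$ give $\|M_{II}\|\le0.01$ for all $I$. Write $R(z)=(z-M)^{-1}$. The Schur complement formula now gives $\|R(z)_{II}\|\le3$ for all eligible pairs with $z\ge1.99$.

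We descend along the grid, starting above $u(M)+1$, where $\|R(z)\|\le1$. Suppose $\Gamma_s(R(z+\eta))\le3$ and $z\ge u(M)+\eta$. By \eqref{res}, $\Gamma_s(R(z))\le6$. Since $0\prec Q\preceq R(z)_{I^cI^c}$, every $(z,I)$ is eligible, and so $\Gamma_s(R(z))\le3$. We reach a point of $[u(M)+\eta,u(M)+2\eta]$, and monotonicity of $R$ gives regularity.
\end{proof}

\subsection{Weighted estimates}
\begin{lemma}\label{weighted}
For admissible $H$, every $i$ and every fixed $k\ge0$, $\E[\Psi(w)(\Lambda+G_{ii})^k]\lesssim Z$.
\end{lemma}
\begin{proof}
Let $M$ be the minor without row and column $i$, and let $h$ be column $i$ without $h_{ii}$. Write $u_i=u(M)$, $w_i=w(M)$, $Z'=\E\Psi(w)$ and $Z^{(i)}=\E\Psi(w_i)$. By interlacing, $u_i\le u$. On the event of Lemma \ref{apriori},
\[
w_i-C/N\le w\le w_i+u-u_i .
\]
In particular $Z^{(i)}\lesssim Z'$. The pointwise bounds below are asserted on that event.

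Let $y_0\le y\le r$, with $y_0$ a large constant. Suppose that $M$ is regular, that $z\ge u_i$ depends only on $M$, and that $Q=(z-M)^{-1}$ has norm at most $2N/y$. By \eqref{res}, $\Gamma_s(Q)\lesssim r/y$, so $\Gamma_r(Q)\lesssim(r/y)\log(N/r)\ll d/y$. Lemma \ref{quad} therefore applies with $k=\lfloor cy\rfloor$. Only boundedly many coordinates of $h$ have variance below $1/N$, and they change the mean by $O(1/y)$. Hence
\begin{equation}\label{condl}
\P\big(|h^TQh-N^{-1}\Tr Q|>0.03\mid M\big)\le e^{-cy}.
\end{equation}

\emph{Step 1: the tail of $\Lambda$.} Suppose $\Lambda>y$, so that $\|G\|<N/y$ and $\Tr G^2\le3N^2/(2y)$. By Markov's inequality, at least $(2/17-1/20)N\ge N/20$ indices $i$ satisfy
\[
G_{ii}\le1.7\quad\text{and}\quad(G^2)_{ii}\le20\Tr G^2/N .
\]
Fix such an $i$. The matrix $G'=(u-M)^{-1}$, padded with zeros, equals $G-Ge_ie_i^TG/G_{ii}$. Also $G_{ii}^{-1}=u-h_{ii}-h^TG'h\le3$. The subtracted rank-one matrix thus has trace $\rho\le60\Tr G^2/N\le\frac12(\Tr G^2)^{1/2}$, and so $\Tr G'^2\ge\Tr G^2/4$. Convexity of $z\mapsto\Tr(z-M)^{-1}$ gives
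\[
u-u_i\le\rho/\Tr G'^2\le240/N .
\]
It follows that $\Psi(w)\lesssim\Psi(w_i)$ and that $Q=(u_i-M)^{-1}\preceq(1-240/y)^{-1}G'$. Since $h^TG'h\le2.02-1/1.7<1.44$, we get $h^TQh\le1.45$ and $\|Q\|\le2N/y$. But $N^{-1}\Tr Q=1.5$, so the deviation in \eqref{condl} occurs. Summing over $i$,
\begin{equation}\label{gap}
\E[\Psi(w);\Lambda>y]\lesssim\frac{20}N\sum_ie^{-cy}Z^{(i)}+e^{-cr}\lesssim e^{-c'y}Z'.
\end{equation}

\emph{Step 2: adding a row.} Now fix any $i$. Let $Y$ be the least positive integer with $h^T(u_i+Y/N-M)^{-1}h\le1.6$. By \eqref{condl}, $\P(Y>y\mid M)\lesssim e^{-cy}$ for regular $M$ and $y\le r$. At $z=u_i+Y/N$, the Schur complement $z-h_{ii}-h^T(z-M)^{-1}h$ exceeds $1/3$. So $\lambda_1(H)<z$ and $((z-H)^{-1})_{ii}\le3$. Using \eqref{res},
\[
G_{ii}\le3(1+3Y/2),\qquad\Psi(w)\le\Psi(w_i)e^{3\theta(Y+\Lambda)/N}.
\]
Recall that $\theta/N\to0$. Splitting according to whether $\Lambda>y$, we obtain $\E[\Psi(w);Y>y]\lesssim e^{-cy}Z'$ for $y\le r$. With \eqref{gap} and $\Lambda+G_{ii}\le3N$, this proves the lemma with $Z'$ in place of $Z$.

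Finally, by \eqref{gap} there is a constant $y_1$ with $Z'\le2\E[\Psi(w);\Lambda\le y_1]$. The last display bounds the right side by $CZ^{(i)}$. Hence $Z'\asymp Z^{(i)}$, and $Z^{(i)}$ does not depend on the law of row $i$. Changing one row at a time gives $Z'\asymp Z$.
\end{proof}

Let $\partial_{ab}$ be the derivative in the direction $V=e_ae_b^T+e_be_a^T$. Put $G_k=N^{-k}G^{k+1}$ and $\zeta_k=N^{-k}\Tr G^k$. An \emph{observable} is a sum of boundedly many terms $f(w)P$. Here $f$ is a test function, and $P$ is a monomial with bounded coefficient and degree in
\[
h_{ab},\qquad(G_k)_{ab},\qquad\zeta_{k+1},\qquad\zeta_2^{-1}\qquad(k\ge0\text{ bounded}).
\]
Implicit differentiation gives
\begin{align*}
N\partial_{ab}u&=2(G_1)_{ab}/\zeta_2,\qquad\qquad N\partial_{ab}X=4h_{ab},\\
\partial_{ab}G_k&=\textstyle\sum_{j=0}^kG_jVG_{k-j}-(k+1)(N\partial_{ab}u)G_{k+1},\\
\partial_{ab}\zeta_k&=2k(G_k)_{ab}-k(N\partial_{ab}u)\zeta_{k+1}.
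\end{align*}
So derivatives of observables are observables, and $\partial_{ab}f(w)$ is $\theta/N$ times an observable. Moreover $|(G_k)_{ab}|\lesssim\sqrt{G_{aa}G_{bb}}$, $\zeta_{k+1}\lesssim1$ and $\zeta_2^{-1}\le\Lambda^2$. Lemma \ref{weighted} gives $\E|\mathcal O|\lesssim Z$ for every observable $\mathcal O$ in every admissible ensemble.

Let $\E^0$ denote expectation with $h_{ab}$ set to zero. For $a\ne b$, Taylor's formula gives
\begin{equation}\label{taylor}
\E\mathcal O=\sum_{k<30}\frac{\E h_{ab}^k}{k!}\,\E^0\partial_{ab}^k\mathcal O+O(N^{-3}Z).
\end{equation}
To check the remainder, condition on the type of the entry and use the integral form. For an entry $\sigma\xi$, the intermediate matrices are admissible and $d^{-15}\le N^{-3}$. For a Gaussian entry $h$, the kernel $\E(|h|-|y|)_+^{29}$ is at most $CN^{-15}$ times the density of $h$ at $y$. Diagonal entries are treated in the same way. In particular, changing the law of one entry changes $\E\mathcal O$ by $O(Z/N)$.

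For $k\ge2$, all $k$th moments of entries are $O(N^{-1}d^{1-k/2})$. If $g\sim N(0,1/N)$, then
\begin{equation}\label{moms}
\E\xi^4-\E g^4=\frac1{Nd}+O(N^{-2}),\qquad\E\xi^6-\E g^6=\frac1{Nd^2}+O(N^{-2}).
\end{equation}
Call $\mathcal O$ \emph{odd} if, for some $i$, it changes sign when the off-diagonal entries of row and column $i$ are negated. For a bounded set $I$, let $\E_I$ refer to $H_t$ with the rows in $I$ given their GOE law. Put $\tau=t/d$.

\begin{lemma}\label{rows}
(a) If $\mathcal O$ is odd, then $\E\mathcal O=O(Z/N)$ in every admissible ensemble.

(b) Let $i\notin I$. If $b$ is outside $I\cup\{i\}$ and is not an index of $\mathcal O$, then
\[
\E_I\mathcal O-\E_{I\cup\{i\}}\mathcal O=\frac\tau{24}\E_I\partial_{ib}^4\mathcal O+O(\delta Z).
\]
\end{lemma}
\begin{proof}
If $b\ne i$ is not an index of $\mathcal O$ and $k$ is odd, then $\partial_{ib}^k\mathcal O$ is odd at $b$.

(a) Negate the off-diagonal entries of row $i$ one at a time. The total change is $-2\E\mathcal O$. In \eqref{taylor}, only odd $k\ge3$ contribute. The boundedly many $b$ that are indices of $\mathcal O$ contribute $O(Z/N)$. The others contribute expectations of odd observables in admissible ensembles, with total coefficient $O(d^{-1/2})$. By induction on $j$, $|\E\mathcal O|\lesssim(N^{-1}+d^{-j/2})Z$ for every fixed $j$. Take $j=9$.

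(b) Make the entries of row $i$ Gaussian one at a time. The boundedly many excluded columns contribute $O(Z/N)$. By \eqref{taylor}, \eqref{moms} and (a), every other column $b$ contributes
\[
\frac\tau{24N}\E^0\partial_{ib}^4\mathcal O+O\big((N^{-1}d^{-2}+N^{-2})Z\big),
\]
where $\E^0$ refers to an intermediate ensemble. In particular, the expectation of any observable in any intermediate ensemble is within $O(Z/d)$ of its value under $\E_I$. Apply this to $\partial_{ib}^4\mathcal O$ and use exchangeability of the columns $b$.
\end{proof}

\subsection{Comparison with the Gaussian ensemble}\label{sec:comp}
\begin{proposition}\label{compare}
For every test function $f$, $\frac d{dt}\E f(w(H_t))=o(Z_t)$ uniformly in $t$. Consequently $Z_t\sim Z_0$ and $\E f(w(H_1))-\E f(w(H_0))=o(Z_0)$.
\end{proposition}
\begin{proof}
The second claim follows from the first, by Gronwall's inequality for $f=\Psi$ and then integration in $t$.

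Let $D_{ab}$ be $\partial_{ab}$ with the value of $X$ held fixed. Thus
\begin{equation}\label{frozen}
\partial_{ab}=D_{ab}-(4\gamma h_{ab}/N)\,\partial_w,
\end{equation}
where $\partial_w$ replaces $f$ by $f'$. Let $\g$ be a nonempty multigraph of bounded size on the indices, with loops allowed and all degrees even. Let $|\g|$ be its number of edges, and $D_\g$ the product of $D_{ab}$ over its edges. Write $k(ab)$ for a $k$-fold edge, and $C_k$ for the cycle on $1,\dots,k$. So $C_1$ is a loop and $C_2=2(12)$. With $\E=\E_\emptyset$, define
\[
[\g]_I=\frac N{\theta Z}\E_ID_\g f=O(1),\qquad\omega=\frac{2\E f'}{\theta Z}=O(1),\qquad\omega'=\frac{16\E f''}{\theta NZ}=O(\varepsilon).
\]
Each use of the second term in \eqref{frozen} costs a further factor $\theta/N$. So Lemma \ref{rows}(b) gives, for a new vertex $b$,
\begin{equation}\label{swap}
[\g]_I-[\g]_{I\cup\{i\}}=\frac\tau{24}[\g+4(ib)]_I+O(\delta).
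\end{equation}
In particular, $[\g]_I$ does not depend on $I$ up to $O(\varepsilon)$.

\emph{Step 1: a recursion for cycles.} We have $D_{ab}f=2f'(G^2)_{ab}/\Tr G^2$ and $HG^2=uG^2-G$. Therefore
\begin{equation}\label{ident}
\sum_bD_{bb}f=2f',\qquad\sum_bh_{1b}D_{bk}f=uD_{1k}f-\frac{2f'G_{1k}}{N^2\zeta_2}.
\end{equation}
Let $\h$ be a possibly empty multigraph that avoids $1,\dots,k+1$. Apply $P=D_\h D_{12}D_{23}\cdots D_{k-1,k}$ to the second identity and take $(N/\theta Z)\E_{\{1\}}$.

On the right, the last term and all terms in which $u$ is differentiated give $O(1/N)$. On the support of $f'$ we have $u=2+\tau+O(\delta)$, by \eqref{scales} and Lemma \ref{apriori}.

On the left, if $k\ge2$, the operator $D_{12}$ can act on the factor $h_{12}$. This leaves $\h$ together with the cycle $C'_{k-1}$ on $2,\dots,k$. The remaining part is $\sum_bh_{1b}PD_{bk}f$. Gaussian integration by parts replaces $h_{1b}$ by $N^{-1}\partial_{1b}$. The second term of \eqref{frozen} then contributes $O(\theta/N^2)$, by one more integration by parts. The first term gives a cycle of length $k+1$ disjoint from $\h$, for all but boundedly many $b$. Hence
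\begin{equation}\label{rec}
[C_{k+1}\sqcup\h]_{\{1\}}+\mathbf 1_{k\ge2}[C'_{k-1}\sqcup\h]_{\{1\}}=(2+\tau)[C_k\sqcup\h]_{\{1\}}+O(\delta).
\end{equation}
The first identity in \eqref{ident} and exchangeability give
\begin{equation}\label{init}
[C_1]_\emptyset=\omega,\qquad[C_1\sqcup\h]_\emptyset=\frac2{\theta Z}\E D_\h f'+O(1/N)=O(\varepsilon)\quad(\h\ne\emptyset).
\end{equation}
By induction, $[C_k]_I=k\omega+O(\varepsilon)$, and $[C_k\sqcup\h]_I=O(\varepsilon)$ for $\h\ne\emptyset$.

\emph{Step 2: general multigraphs.} Choose $I$ containing the vertices of $\g$, with $|I|\ge|\g|$. Under $\E_I$, the law of $H$ is invariant under orthogonal transformations of the coordinates in $I$. Consider the expected derivative of $f$ in the directions $v_jv_j'^T+v_j'v_j^T$, $j\le|\g|$, with $X$ held fixed. It is an invariant multilinear form in the $2|\g|$ vectors $v_j,v'_j\in\mathbb R^I$.

By the first fundamental theorem for the orthogonal group \cite{weyl}, such a form is a linear combination of products of inner products, indexed by pairings. The coefficient of a pairing is found by assigning distinct basis vectors to its pairs. Consequently
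\begin{equation}\label{pair}
[\g]_I=\sum_\Pi[\g^\Pi]_I .
\end{equation}
Here $\Pi$ pairs the half-edges at each vertex of $\g$, and $\g^\Pi$ is the disjoint union of cycles obtained by giving each pair its own vertex in $I$. Let $\nu(\g)$ count the $\Pi$ that give a single cycle. By Step 1, for every bounded $I$,
\begin{equation}\label{lead}
[\g]_I=|\g|\,\nu(\g)\,\omega+O(\varepsilon).
\end{equation}

Adding a loop at a vertex of degree $2j$ multiplies $\nu$ by $2j$, since the loop is inserted into one of $j$ pairs in one of two directions. It follows that $\nu(4(12))=3\cdot2=6$ and $\nu(6(12))=15\cdot2\cdot4=120$. If $i$ has degree $2j\ge0$ in $\g$, each of the three pairings at $b$ turns $4(ib)$ into two loops at $i$. So $\nu(\g+4(ib))=12j(j+1)\nu(\g)$, and \eqref{swap} becomes
\begin{equation}\label{swap2}
[\g]_I-[\g]_{I\cup\{i\}}=\tfrac12j(j+1)(|\g|+4)\,\nu(\g)\,\tau\omega+O(\delta).
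\end{equation}

\emph{Step 3: the fourfold edge to second order.} In this step, equalities hold up to $O(\delta)$. By \eqref{swap2}, making one vertex of $C_k$ Gaussian subtracts $(k+4)\tau\omega$. There is no change if the vertex is not in the multigraph, or if the multigraph is disconnected. Starting from $[C_1]_\emptyset=\omega$, the recursion \eqref{rec} gives
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
{[C_k]_{\{1\}}}&(1-5\tau)\omega&(2-9\tau)\omega&(3-16\tau)\omega&(4-26\tau)\omega\\
{[C_k]_\emptyset}&\omega&(2-3\tau)\omega&(3-9\tau)\omega&(4-18\tau)\omega
\end{array}
\]
For $I=\{1,2,3,4\}$ we get $[C_4]_I=(4-50\tau)\omega$.

Applying \eqref{lead} to $f'/\theta$ gives $\E D_{12}^2f'/(\theta Z)=\omega'/4$. Then \eqref{init} and \eqref{rec} show that two disjoint double edges have value $\omega'$. Of the nine pairings of $4(12)$, six give a four-cycle and three give two double edges. So \eqref{pair} gives $[4(12)]_I=6(4-50\tau)\omega+3\omega'$. By \eqref{swap2}, restoring rows $1$ and $2$ adds $144\tau\omega$ each, and restoring rows $3$ and $4$ adds nothing. Thus
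\[
[4(12)]_\emptyset=(24-12\tau)\omega+3\omega' .
\]
At $h_{12}=0$, \eqref{frozen} gives $\partial_{12}^4f=D_{12}^4f-(24\gamma/N)D_{12}^2f'+(48\gamma^2/N^2)f''$. Since $\gamma=1+O(\delta)$, the terms in $\omega'$ add up to $3\omega'-6\omega'+3\omega'=0$.

\emph{Step 4: the time derivative.} Step 3 and \eqref{lead} show that
\[
\frac N{\theta Z}\E^0\partial_{12}^4f=(24-12\tau)\omega+O(\delta),\qquad\frac N{\theta Z}\E^0\partial_{12}^6f=720\omega+O(\varepsilon).
\]
The derivative of $\E f(w(H_t))$ is $-\ell_t'\E f'$ plus the sum, over entries, of the effect of changing that entry from its $H_0$ law to its $H_1$ law. Expand by \eqref{taylor}. The diagonal contributes $O(\theta Z/N)$. Off the diagonal, the first two moments agree. Odd orders contribute $O(\theta Z/N)$ by Lemma \ref{rows}(a), and even orders above six contribute $O(\theta Z/d^3)$. With \eqref{moms}, the $\binom N2$ off-diagonal entries therefore give
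\[
\frac d{dt}\E f=\Big(\frac{1-\tau/2}d+\frac1{d^2}-\ell_t'\Big)\E f'+O\Big(\frac{\theta\delta}d+\frac\theta N\Big)Z .
\]
The first term vanishes by the definition of $\ell_t$. The second is $o(Z)$ by \eqref{scales}.
\end{proof}

\subsection{Proof of Theorem \ref{tail}}\label{sec:tail}
\emph{The Gaussian tail.} We first derive $\pi(x)\sim\bar F(J_N(x))$ from classical formulas. For bounded $x$ this is the Tracy--Widom limit \cite{tw}, so let $x\to\infty$. Let $\phi_k$ be the orthonormal Hermite functions. The eigenvalues of $\sqrt{N/2}\,H_0$ have intensity \cite[Chapter 7]{mehta}
\[
\sum_{k<N}\phi_k(y)^2+\sqrt{\frac N2}\,\phi_{N-1}(y)\Big(\frac12\int_{\mathbb R}\phi_N-\int_y^\infty\phi_N\Big)+\mathbf 1_{N\text{ odd}}\frac{\phi_{N-1}(y)}{\int_{\mathbb R}\phi_{N-1}} .
\]
Here $\int\phi_{2m}\sim\sqrt2\,m^{-1/4}$. The first sum is the GUE intensity, and its derivative is $-\sqrt{2N}\phi_N\phi_{N-1}$. For $m=2k+1$, uniformly as $m^{2/3}(y-1)\to\infty$, the Plancherel--Rotach formula \cite{sko} reads
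\[
\phi_k(\sqrt m\,y)\sim(2\pi)^{-1/2}\{m(y^2-1)\}^{-1/4}\exp\Big(-m\int_1^y\sqrt{v^2-1}\,dv\Big).
\]
Integrate the intensity over $y>\sqrt{N/2}\,(2+\kappa)$, recalling that $\kappa\to0$. The terms with integrals over $\mathbb R$ sum to $(1+o(1))(N/8)^{1/4}\phi_{N-1}$. Their integral is asymptotic to
\[
(4\sqrt\pi)^{-1}x^{-3/4}e^{-2J_N(x)^{3/2}/3}\sim\bar F(J_N(x)).
\]
The other two terms have integrals of the order of the square of this quantity.

Superpose independent GOE spectra of orders $N$ and $N+1$, both with weight $e^{-y^2/2}$. The even-numbered points form a GUE spectrum of order $N$ \cite{fr}. So if $\mathcal N$ counts the GOE eigenvalues above the threshold, $\E(\mathcal N-1)_+$ is at most twice the expected GUE count. Hence $\pi(x)\sim\E\mathcal N\sim\bar F(J_N(x))$.

This formula gives $\pi(x)\gtrsim e^{-2L}$ and $\pi(x-yL^{-1/3})\lesssim e^{2y}\pi(x)$ for $y\ge0$. With $\tilde w=\lambda_1(H_0)-2-\kappa$, it follows that $\E\Psi(\tilde w)\lesssim\pi(x)$.

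\emph{Removing the smoothing.} If $v\ge0$, then $|f(w-v)-f(w)|\lesssim\Psi(w)\min(1,\theta v)$. Since $\theta/N\to0$, this has expectation $o(Z)$ whenever $Nv$ is tight under the probability measure $Z^{-1}\Psi(w)\,d\P$.

At $t=0$ take $v=\Lambda/N$. Lemma \ref{weighted} gives $\E f(w)=\E f(\tilde w-\gamma X)+o(Z_0)$. Moreover
\[
|f(\tilde w-\gamma X)-f(\tilde w)|\lesssim(\theta/N)\,e^{N|X|}\Psi(\tilde w).
\]
Weighting the GOE density by $e^{\pm NX}$ rescales the matrix by $(1\mp4/N)^{-1/2}$, with a bounded normalizing constant. That rescaling changes $\Psi(\tilde w)$ by a bounded factor. So $\E e^{N|X|}\Psi(\tilde w)\lesssim\pi(x)$. Taking first $f=\Psi$, we obtain
\begin{equation}\label{zero}
Z_0\lesssim\pi(x),\qquad\E f(w(H_0))=\E f(\tilde w)+o(\pi(x)).
\end{equation}

At $t=1$ let $\e=N^{-1/2}(1,\dots,1)^T$ and
\[
\mu=\frac{\lambda_2(B)+p}{\sqrt d}=\lambda_2\Big(H+\frac{Np}{\sqrt d}\,\e\e^T\Big)\le\lambda_1(H).
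\]
By Bernstein's inequality, $|\hat p-p|\lesssim\sqrt{rd/N^3}$ outside a negligible event, and then $|\e^TH\e|\le1$. Let $\varphi$ be a unit top eigenvector of $H$, and put $a=\e^T\varphi$. If $a^2\le1/2$, the unit vector $y=(\varphi-a\e)/\sqrt{1-a^2}$ satisfies $y^THy=\lambda_1(H)-O(a^2)$ and $\e^THy=O(|a|)$. Compress the perturbed matrix to the span of $\e$ and $y$. Since $Np/\sqrt d\to\infty$, this gives $\mu\ge\lambda_1(H)-O(a^2)$.

Now $Na^2\le\Lambda\,\e^TG\e$. As $\Psi(w)G_{12}$ is odd, Lemma \ref{rows}(a) gives
\[
\E[\Psi(w)\,\e^TG\e]=\tfrac32Z+(N-1)\E[\Psi(w)G_{12}]\lesssim Z .
\]
So $N(u-\mu)$ is tight under the weighted measure. Put $w^*=w-(u-\mu)=\mu-\gamma X-\ell_1-\kappa$. Proposition \ref{compare} and \eqref{zero} give
\begin{equation}\label{final}
\E f(w^*)=\E f(\tilde w)+o(\pi(x)).
\end{equation}

\emph{The estimated edge probability.} We have the exact identities
\[
1+X=\frac{N-1}N\Big(1+\frac{(1-2p)(\hat p-p)}{p(1-p)}\Big),\qquad
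\frac{\hat d}d=1+\frac{(1-2p)(\hat p-p)-(\hat p-p)^2}{p(1-p)} .
\]
Outside a negligible event, they give $\sqrt{\hat d/d}=1+X/2+O(1/N)$. Also $(\hat p-p)/\sqrt d=O(1/N)$. Therefore
\[
\sqrt{\hat d/d}\;N^{-2/3}(U-x)=w^*+O(1/N+\delta/d)=w^*+o(1/\theta).
\]
Fix $\sigma>0$. Apply \eqref{final} to $f(w)=\chi(\theta w)$, where $\chi$ rises smoothly from $0$ to $1$ on $[\sigma,2\sigma]$ or on $[-2\sigma,-\sigma]$. These are test functions, and we get
\[
\pi(x+2\sigma L^{-1/3})-o(\pi(x))\le\P(U>x)\le\pi(x-2\sigma L^{-1/3})+o(\pi(x)).
\]
By the Gaussian tail formula, the ratio of either bound to $\pi(x)$ tends to $1$ as $N\to\infty$ and then $\sigma\to0$. This proves \eqref{goal}.\qed

\subsection{Proofs of the remaining results}
\begin{proof}[Proof of Theorem \ref{null}]
By A1 we may use the true blocks, whose statistics are independent. Theorem \ref{tail} holds along every sequence of parameters satisfying \eqref{cond}, and hence uniformly over the blocks. So, uniformly for $x\le CL^{2/3}$,
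\[
\P(S_{n,K}\le x)=\prod_{i\le K}\{1-(1+o(1))\bar F(x)\}+o(1).
\]
If $K\bar F(x)\le M$, the product is within $M\cdot o(1)$ of $F_1(x)^K$. Otherwise both are at most $e^{-M/2}$. Let $M\to\infty$. Larger $x$ are handled by monotonicity, because $\sup_KK\bar F(CL^{2/3})\to0$ as $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{converse}]
In a given block, node $1$ has exactly $m=\lceil16d\rceil$ neighbors with probability at least $((N-1)p/m)^m(1-p)^N\ge e^{-46d}$. Condition on this event. The first column $h$ of $H_1$ then has $\|h\|\to4$ and $\e^Th\to0$. With probability tending to one, the remaining minor has norm at most $3$ and $\hat d/d=1+o(1)$.

The unit vector $y=(e_1+h/\|h\|)/\sqrt2$ then satisfies $y^TH_1y\ge2.5-o(1)$ and $\e^Ty\to0$, while $\|H_1\|\le8$. Compressing to the span of $\e$ and $y$, as in Section \ref{sec:tail}, gives $\mu\ge2.4$. Hence $S\ge0.3N^{2/3}>q_{\alpha/K}$. The blocks are independent and $Ke^{-46d}\to\infty$, so some block rejects with probability tending to one.
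\end{proof}

\begin{proof}[Proof of Corollary \ref{orig}]
Use the scales of Section \ref{sec:not} with $L=\log(eK)$. Outside an event of probability $o(1/K)$, the bound on $\hat p-p$ gives
\[
T-U=N^{2/3}\Big(\frac3{4\hat d^2}-\frac{\hat p}{\sqrt{\hat d}}+\frac1{N(1-\hat p)}\Big)=\beta+o(L^{-1/3}).
\]
The two terms of $\beta$ have orders $N^{2/3}/d^2$ and $\sqrt d/N^{1/3}$, and the smaller always tends to zero. With Theorem \ref{tail}, this proves (i).

Let $q=q_{\alpha/K}\asymp L^{2/3}$. In (ii), $\beta\to3/(4c^2)>0$ and $q^2=o(N^{2/3})$. By \eqref{twtail}, $K\P(T>q)\ge(1+o(1))K\bar F(q-\beta/2)-o(1)\to\infty$. In (iii),
\[
K\P(U>q)\sim K\bar F(J_N(q))\sim\alpha\exp\{-(1+o(1))q^{5/2}/(20N^{2/3})\},
\]
which tends to $\alpha$ exactly when $L=o(N^{2/5})$. Independence of the blocks gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power} and Corollary \ref{cons}]
Let $v_i$ be the normalized indicator of block $i$. By Hoeffding's and Chernoff's inequalities and A2, the following hold with probability tending to one:
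\begin{itemize}
\item $|v_i^T(A-\E A)v_j|\le3\sqrt{\log n}$ for all $i,j$;
\item all degrees are $O(d_{\max}+\log n)$;
\item every block $i$ has at least $N_id_i/4$ edges and at least $N_id_i/4$ non-edges.
\end{itemize}
For $k<K$, A3 provides a fitted group that is a union of two or more true blocks. Compress its adjacency matrix $B$ to the span of two of their indicators. This gives
\[
\lambda_2(B)\ge N_{\min}\min_{i\ne j}(p_{ii}-p_{ij})-1-6\sqrt{\log n}.
\]
For this group, $\min_id_i/4\le\hat d\lesssim d_{\max}+\log n$. By A4, $\lambda_2(B)/\sqrt{\hat d}\to\infty$ uniformly in $k$. So $S\ge U\ge N_{\min}^{2/3}$, which proves the theorem.

Since $q_{\alpha_n/k}\lesssim\{\log(eK/\alpha_n)\}^{2/3}=o(N_{\min}^{2/3})$, the algorithm reaches $k=K$ with probability tending to one. Theorem \ref{null} gives the probability that it stops there.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{jha} C. Jha, M. Li, I. Barnett. Multiple hypothesis testing to estimate the number of communities in stochastic block models. arXiv:2507.15471, 2025.
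\bibitem{holland} P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 1983.
\bibitem{ls} J. O. Lee, K. Schnelli. Local law and Tracy--Widom limit for sparse random matrices. \emph{Probab. Theory Related Fields}, 2018.
\bibitem{hly} J. Huang, B. Landon, H.-T. Yau. Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.}, 2020. arXiv:1712.03936.
\bibitem{hy} J. Huang, H.-T. Yau. Edge universality of sparse random matrices. arXiv:2206.06580, 2022.
\bibitem{bsx} T. Bucht, K. Schnelli, Y. Xu. Quantitative Tracy--Widom laws for sparse random matrices. arXiv:2507.19340, 2025.
\bibitem{ex} L. Erd\H{o}s, Y. Xu. Small deviation estimates for the largest eigenvalue of Wigner matrices. \emph{Bernoulli}, 2023.
\bibitem{wb} Y. X. R. Wang, P. Bickel. Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.}, 2017.
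\bibitem{cb} A. Cerqueira, F. Baptist\~ao. Normalized likelihood criteria for model selection in the stochastic block model. arXiv:2604.10205, 2026.
\bibitem{bs} P. Bickel, P. Sarkar. Hypothesis testing for automated community detection in networks. \emph{J. R. Stat. Soc. B}, 2016.
\bibitem{lei} J. Lei. A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.}, 2016.
\bibitem{hcz} J. Hu, D. Chen, J. Zhu. From simple to composite perturbations: a unified decomposition framework for stochastic block models. arXiv:2604.06445, 2026.
\bibitem{hu} J. Hu, J. Zhang, H. Qin, T. Yan, J. Zhu. Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. \emph{J. Amer. Statist. Assoc.}, 2021.
\bibitem{jin} J. Jin, Z. T. Ke, S. Luo, M. Wang. Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{wu} Y. Wu, X. Ding, J. Zhang, W. Lan, C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315, 2026.
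\bibitem{cnw} D. Ch\'etelat, R. Narayanan, M. Wells. On the domain of attraction of a Tracy--Widom law with applications to testing multiple largest roots. arXiv:1510.08873, 2015.
\bibitem{bss} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{sv} N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 2013.
\bibitem{ky} A. Knowles, J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, 2017.
\bibitem{sx} K. Schnelli, Y. Xu. Convergence rate to the Tracy--Widom laws for the largest eigenvalue of Wigner matrices. \emph{Comm. Math. Phys.}, 2022.
\bibitem{bg} M. Bauer, O. Golinelli. Random incidence matrices: moments of the spectral density. \emph{J. Stat. Phys.}, 2001.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
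\bibitem{bbk} F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020.
\bibitem{tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.}, 1996.
\bibitem{weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\bibitem{tw} C. Tracy, H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.}, 1996.
\bibitem{mehta} M. L. Mehta. \emph{Random Matrices}, 3rd edition. Elsevier, 2004.
\bibitem{sko} H. Skovgaard. Asymptotic forms of Hermite polynomials. Technical report, California Institute of Technology, 1959.
\bibitem{fr} P. Forrester, E. Rains. Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their Applications}, Cambridge University Press, 2001.
\end{thebibliography}
\end{document}
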